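\documentclass[12pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title[A one-step proof of a Khintchine-Pollaczek formula]{A one-step proof of the Khintchine-Pollaczek formula for random walks with a geometric left tail}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
We give a short proof of Bauer's formulas for the ladder height and the supremum of an integer valued random walk with negative drift and a geometric left tail. The proof compares the supremum before and after a single step. It needs no time reversal, renewal measure or Wiener-Hopf factorization, and it also evaluates the tie probability that appears in the formulas.
\end{abstract}

\maketitle

\section{Introduction}

Consider a random walk
\[
S_0=0,\quad S_n=X_1+\cdots+X_n,
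\]
whose steps are independent, integer valued, and have distribution function $F$. Throughout we assume $\mathbb E[X_1]<0$, so that
\[
W=\sup_{n\ge0}S_n
\]
is almost surely finite. When the steps are differences of service times and inter-arrival times, $W$ has the law of the stationary waiting time in a single server queue \cite{Lindley}. As in queueing theory, a closed form for $\mathbb E[s^W]$ is named after Khintchine and Pollaczek.

For non-lattice walks with an exponential tail on one side such formulas are classical, see \cite[XII.4--5]{Feller} and \cite[Ch.~VIII]{Asmussen}. Bauer \cite{Bauer} treated the lattice case in which $F(x)=\xi r^{-x}$ for integers $x\le0$, with $0<\xi,r<1$. His main theorem expresses the law $L$ of the first strict ladder height, and through it $\mathbb E[s^W]$, in terms of $F$ and the probability $\zeta$ that the walk returns to $0$ before taking any positive value. We prove this theorem, under the same hypotheses, in the form
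\[
\zeta=1-r,\qquad rL\{k\}=P(X_1=k)+(1-r)P(X_1>k),\quad k\ge1.
\]

\subsection{Motivation}

The usual derivations of $L$ first solve a different problem, that of the descending ladder heights, and then transfer the answer by reversing time. In \cite{Bauer} one sums negative binomial laws to get the ladder renewal measure of $\{-S_n\}$, inserts it into a duality identity quoted from \cite[Theorem 24.3]{Billingsley}, and corrects for ties. The method of \cite[XII.2--4]{Feller} is quicker: the descending ladder height is memoryless, and the duality lemma or the Wiener-Hopf factorization then gives the ascending one. Time reversal also yields $\zeta=1-r$, so we do not claim this value as new, although \cite{Bauer} leaves $\zeta$ unevaluated. For skip-free walks one can use the ballot and hitting time theorems instead \cite{GT}. Finally, one can take generating functions in Lindley's equation, as is done in \cite{GP} for steps bounded below. This leads to $\mathbb E[s^W]$ once the unknown boundary term has been determined, after which $L$ still has to be extracted from a quotient of power series and $\zeta$ has to be found.

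The proof below has none of these stages. It obtains $\zeta$ and $L$ together by comparing finite sums, and the only theorem it quotes is the strong law of large numbers.

\subsection{The idea and its sources}

Let $Y=\sup_{n\ge1}S_n$. Then $Y-X_1$ is a copy of $W$, so $Y$ and $Y-X_1$ exceed a level $x\ge0$ with the same probability. Adding the step $X_1$ is therefore as likely to cross this level downward as upward. By lack of memory, a downward crossing ends exactly at $x$ with probability $1-r$. Hence, in computing $P(Y=x)$, we may replace the whole contribution of the negative steps by $1-r$ times the probability of an upward crossing. What remains is a finite sum, and its coefficients can only be $\zeta$ and $(1-\zeta)L\{k\}$.

The ingredients are old. Splitting off one step is Lindley's argument \cite{Lindley}. Equating crossings in the two directions is the method of Brill and Posner \cite{BP}, who apply it to long-run crossing rates of the virtual waiting time in queues with Poisson arrivals; theirs is the earlier argument closest to ours. It is also well known in risk theory that the renewal equation for the ruin probability can be reached both from ladder heights and from a backward equation, see \cite[\S3.2.6]{MS}. Our contribution is the way these are combined. Applied to one step, the crossing balance is just an identity for two events of equal probability, and the ladder law, ties included, follows from it by cancellation.

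\subsection{Structure of this paper}

Section \ref{S:pre} fixes notation and proves an elementary lemma that does not involve the tails of $F$. Section \ref{S:tails} contains the main result, Theorem \ref{T:left}, and the Khintchine-Pollaczek formula, Corollary \ref{C:KP}. These are Theorem 5 and Corollary 6 of \cite{Bauer}. For completeness that section begins with a short proof of the companion result for a geometric right tail, \cite[Theorem 4]{Bauer}. Nothing later depends on it: the full proof of the main result consists of Lemma \ref{L:restart} and the proof of Theorem \ref{T:left}. Section \ref{S:example} returns to Bauer's tandem queue.

\section{Preliminaries}\label{S:pre}

The first strict and weak ladder indices are
\[
T=\inf\{n\ge1:S_n>0\},\qquad \overline T=\inf\{n\ge1:S_n\ge0\},
\]
where $\inf\emptyset=\infty$. As in \cite{Bauer}, we write
\[
L(A)=P(T<\infty,\ S_T\in A),\qquad \zeta=P(\overline T<\infty,\ S_{\overline T}=0),
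\]
and $p=L(0,\infty)=P(W>0)$. We also put
\[
\pi_x=P(W=x),\qquad Y=\sup_{n\ge1}S_n,\qquad W_n=\sup_{m\ge n}(S_m-S_n).
\]
Each $W_n$ has the law of $W$ and is independent of $X_1,\dots,X_n$, and
\begin{equation}\label{E:step}
Y=X_1+W_1,\qquad W=\max(0,Y).
\end{equation}
The following facts are standard.

\begin{lemma}\label{L:restart}
If $\mathbb E[X_1]<0$, then $\pi_0=1-p>0$, and
\begin{equation}\label{E:restart}
P(Y=0)=\zeta\pi_0,\qquad \pi_x=\sum_{k=1}^xL\{k\}\,\pi_{x-k},\quad x\ge1.
\end{equation}
\end{lemma}

\begin{proof}
By the strong law, $S_n\to-\infty$, so almost surely the supremum is attained and $W_n=0$ for some $n$. Each event $\{W_n=0\}$ has probability $\pi_0$, so $\pi_0>0$.

We have $Y=0$ exactly when $\overline T=n$, $S_n=0$ and $W_n=0$ for some $n$. For $x\ge1$, we have $W=x$ exactly when $T=n$, $S_n=k$ and $W_n=x-k$ for some $n$ and some $1\le k\le x$. Using the independence of $W_n$ and summing gives \eqref{E:restart}.
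\end{proof}

\section{One-sided geometric tails}\label{S:tails}

\begin{theorem}[Geometric right tail]\label{T:right}
Let $\mathbb E[X_1]<0$, and let $P(X_1\ge x)=\xi r^x$ for $x=0,1,\dots$, where $0<\xi,r<1$. Put $\theta=1-(1-p)(1-r)$. Then $p<1$,
\[
P(W>x)=p\,\theta^x,\quad x=0,1,\dots,
\]
and $s=1/\theta$ is the only solution of $\mathbb E[s^{X_1}]=1$ with $1<s<1/r$.
\end{theorem}

\begin{proof}
Lemma \ref{L:restart} gives $p<1$, and $p\ge P(X_1>0)>0$. As $\theta-r=p(1-r)$, we have $r<\theta<1$.

Fix $x\ge1$ and let $\tau$ be the first $n$ with $S_n\ge x$. Since $P(X_n=j)=(1-r)P(X_n\ge j)$ for $j\ge0$, conditioning on the first $n-1$ steps gives $P(\tau=n,S_n=x)=(1-r)P(\tau=n)$. Multiplying by $P(W_n=0)=1-p$ and summing over $n$, we get
\[
\pi_x=(1-\theta)P(W\ge x).
\]
Thus $P(W>x)=\theta P(W>x-1)$, which proves the formula for the tail. In particular $\pi_x=\pi_1\theta^{x-1}$ for $x\ge1$, and $\pi_1=(\theta-r)\pi_0$.

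By \eqref{E:step}, $\pi_1=\sum_{k\le1}P(X_1=k)\pi_{1-k}$. Division by $\pi_1$ yields
\[
1=\sum_{k\le0}\theta^{-k}P(X_1=k)+\frac{P(X_1=1)}{\theta-r}=\mathbb E[\theta^{-X_1}],
\]
because $P(X_1=k)=r^{k-1}P(X_1=1)$ for $k\ge1$. On $[1,1/r)$ the function $\mathbb E[s^{X_1}]$ is finite and strictly convex, so it equals $1$ only at $s=1$ and $s=1/\theta$.
\end{proof}

\begin{theorem}[Geometric left tail]\label{T:left}
Let $\mathbb E[X_1]<0$, and let
\begin{equation}\label{E:left}
P(X_1\le x)=\xi r^{-x},\quad x=0,-1,\dots,
\end{equation}
where $0<\xi,r<1$. Then $\zeta=1-r$,
\begin{equation}\label{E:p}
(1-\zeta)p=r+(1-r)\mathbb E[X_1],
\end{equation}
and, for every integer $x\ge1$,
\begin{equation}\label{E:L}
(1-\zeta)L(0,x]=F(x)-F(0)+(1-r)\sum_{m=1}^x(1-F(m)).
\end{equation}
\end{theorem}

\begin{proof}
Fix an integer $x\ge0$. By \eqref{E:step}, the events $\{W_1>x\}$ and $\{Y>x\}$ have the same probability. Removing their intersection from both,
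\[
P(W_1>x,\ Y\le x)=P(W_1\le x,\ Y>x).
\]
By \eqref{E:left}, $P(X_1=j)=(1-r)P(X_1\le j)$ for $j\le0$. Conditioning on $W_1$ and taking $j=x-W_1$,
\[
P(W_1>x,\ Y=x)=(1-r)P(W_1>x,\ Y\le x).
\]
These two identities give
\[
P(Y=x)=P(W_1\le x,\ Y=x)+(1-r)P(W_1\le x,\ Y>x).
\]
Splitting the right side according to the value $x-k$ of $W_1$, we obtain
\begin{equation}\label{E:key}
P(Y=x)=\sum_{k=0}^xh_k\,\pi_{x-k},\qquad h_k=P(X_1=k)+(1-r)P(X_1>k).
\end{equation}

Now compare \eqref{E:key} with \eqref{E:restart}, recalling that $\pi_0>0$. The case $x=0$ gives $\zeta=h_0$. For $x\ge1$ we have $P(Y=x)=\pi_x$, and so
\begin{equation}\label{E:compare}
\sum_{k=1}^xh_k\,\pi_{x-k}=(1-\zeta)\pi_x=\sum_{k=1}^x(1-\zeta)L\{k\}\,\pi_{x-k}.
\end{equation}
Taking $x=1,2,\dots$ in turn shows that
\begin{equation}\label{E:mass}
(1-\zeta)L\{k\}=h_k,\quad k\ge1.
\end{equation}

It remains to add up. First, $\zeta=h_0=(1-r)\xi+(1-r)(1-\xi)=1-r$. The sum of \eqref{E:mass} over $1\le k\le x$ is \eqref{E:L}. Its sum over all $k\ge1$ is
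\[
(1-\zeta)p=r(1-\xi)+(1-r)\mathbb E[X_1^+],
\]
because $\sum_{k\ge1}P(X_1>k)=\mathbb E[X_1^+]-(1-\xi)$. This is \eqref{E:p}, since $\mathbb E[X_1^-]=\sum_{m\ge1}\xi r^m=r\xi/(1-r)$.
\end{proof}

\begin{corollary}[Khintchine-Pollaczek formula]\label{C:KP}
In the setting of Theorem \ref{T:left}, put $\mathcal M(s)=\mathbb E[s^W]$ and $\mathcal F^+(s)=\mathbb E[s^{X_1};X_1>0]$. For $|s|\le1$, $s\ne1$,
\[
\mathcal M(s)=\frac{1-\zeta-r-(1-r)\mathbb E[X_1]}{1-\zeta-\left[\left(1-\frac{1-r}{1-s}\right)\mathcal F^+(s)+s\frac{1-r}{1-s}(1-F(0))\right]},
\]
where $1-\zeta=r$.
\end{corollary}

\begin{proof}
Let $\mathcal H(s)=\sum_{k\ge1}h_ks^k$. By \eqref{E:mass}, $|\mathcal H(s)|\le(1-\zeta)p<1-\zeta$. Multiplying the first equality in \eqref{E:compare} by $s^x$ and summing over $x\ge1$ gives $\mathcal H(s)\mathcal M(s)=(1-\zeta)(\mathcal M(s)-\pi_0)$, that is,
\begin{equation}\label{E:M}
\mathcal M(s)=\frac{(1-\zeta)(1-p)}{1-\zeta-\mathcal H(s)}.
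\end{equation}
The numerator is given by \eqref{E:p}, and
\[
\mathcal H(s)=\mathcal F^+(s)+(1-r)\,\mathbb E\left[\frac{s-s^{X_1}}{1-s};X_1>0\right]
\]
is the expression in square brackets in the statement.
\end{proof}

We note that the derivation of $\zeta=h_0$ and \eqref{E:mass} used only $\mathbb E[X_1]<0$ and the relation $P(X_1=j)=(1-r)P(X_1\le j)$ for $j\le-1$. These two conclusions therefore also hold with an arbitrary atom at $0$, and for $r=0$, which is the case of walks whose only negative step is $-1$.

\section{An example from queueing theory}\label{S:example}

The tandem queue proposed in \cite{Bauer} as a model for microtubules leads to steps $X_1=N-M$. Here $N\ge1$ and $M\ge0$ are independent and integer valued, $P(M\ge m)=r^m$ for $m\ge0$, and
\[
\mathbb E[N]<\mathbb E[M]=\frac r{1-r}.
\]
Let $U(s)=\mathbb E[s^N]$. Then \eqref{E:left} holds with $\xi=U(r)$.

To compute $h_k$, condition on $N=n$. If $n<k$ the contribution is zero. If $n\ge k$ it is
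\[
P(M=n-k)+(1-r)P(M<n-k)=1-r.
\]
Hence $h_k=(1-r)P(N\ge k)$, and \eqref{E:mass} with $1-\zeta=r$ gives
\[
L\{k\}=\frac{P(N\ge k)}{\mathbb E[M]},\qquad p=\frac{\mathbb E[N]}{\mathbb E[M]}.
\]

In the tandem queue the mean inter-arrival time is $\alpha$ and the mean service times are $\beta$ and $\gamma$, with $\beta+\gamma<\alpha$. One has $r=\alpha/(\alpha+\gamma)$, and $N$ is the number of customers in an M/M/1 busy period, so that $\mathbb E[N]=\alpha/(\alpha-\beta)$, see \cite[Section 4]{Bauer}. Thus $p$ equals the load $\gamma/(\alpha-\beta)$, and \eqref{E:M} becomes
\[
\mathcal M(s)=\frac{1-\dfrac{\gamma}{\alpha-\beta}}{1-\dfrac{\gamma}{\alpha}\,s\,\dfrac{1-U(s)}{1-s}},\qquad |s|\le1,\ s\ne1.
\]
This agrees with the last formula of \cite{Bauer}. The constant $\zeta$, for which a series is suggested there, is $\gamma/(\alpha+\gamma)$.

\end{document}
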